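# A Short Proof for Constrained Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest submodular value is as large as possible. Wang, Zhou, Lavania and Bilmes showed that, under any matroid constraint, Round-Robin Greedy initialized by Min-Block Greedy achieves a bound of $\frac{1-e^{-1}}{5}$ in strongly polynomial time. We give a short, self-contained proof of this theorem for the same algorithm. Its core is one induction on the picks of a single block, which needs neither a continuous relaxation nor a charging map. The proof also removes the $(1+\delta)$ loss from guessing the optimum for every $\delta\le 0.97$, and it slightly sharpens the Min-Block Greedy bound.

## 1 Introduction

Splitting a set $V$ of $n$ items into $m$ disjoint blocks, each of which should be valuable, is a basic task in data partitioning and in fair division. In robust submodular partitioning, one submodular function measures value, and a solution is judged by its worst block. Wang et al. [11] study the version in which every block must also satisfy a constraint, such as a cap on the number of training samples from each class.

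Their main result (Theorem 2 of [11]) concerns an arbitrary matroid constraint. It states that Matroid Round-Robin Greedy has a bound of $\frac{1-e^{-1}}{5}$ and running time $\mathcal O(n^2(\log\log m+\log\frac1\delta))$, where $1+\delta$ is the ratio between consecutive guesses of the optimum. The proof passes to the submodular welfare problem and uses the multilinear extension, the continuous greedy guarantee, pipage rounding and the classical greedy bound. The range of guesses comes from their Min-Block Greedy theorem (Theorem 1 of [11]), which is proved by reducing three scenarios to a streaming result of [12].

In this work, we prove both theorems from the definitions. The main observation concerns the usual reduction to instances in which all singletons are small: **this hypothesis reproduces itself after each greedy pick**. Once a block has picked $a$, every remaining candidate has gain at most $f(a)$. The rest of the run is therefore another instance with small singletons, and induction applies. The same induction supplies the classical greedy bound needed for the initialization.

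For the algorithm of [11], we obtain the bound $\min\{\frac{1-e^{-1}}{5},\frac{1}{4(1+\delta)}\}$ with the same running time. For Min-Block Greedy, we obtain $\frac{1}{m-1+1/\alpha}$ in place of $\frac{1}{m+1/\alpha}$, where $\alpha$ is the greedy bound for one block.

## 2 Related Work

Without constraints, Wei et al. [12] prove a $\frac1m$ bound for Min-Block Greedy. Barman & Krishnamurthy [2] combine round-robin with the removal of large singletons and obtain $\frac{1-e^{-1}}{3}$ through the multilinear extension. Other algorithms reach $\frac13$ (Ghodsi et al. [6]), $\frac{10}{27}$ (Ben Uziahu & Feige [10]) and $\frac25$ (Boehmer [3]). For matroid constraints on the blocks, [3] bounds the integrality gap of the configuration LP, which estimates the optimum but does not construct the blocks.

The closest work, and the simplest earlier analysis of constrained round-robin that we know, is by Amanatidis et al. [1]. They allow different functions and $p$-system constraints for different blocks, and obtain a $\frac{1}{2p+5}$ maximin share guarantee with a different guessing procedure. Their analysis is already combinatorial, and the idea of comparing one greedy block with many disjoint feasible sets at once appears there. It separates the missed items into those taken by other blocks and those made infeasible. It then constructs a map from these items to the block's picks that respects marginal values and has bounded load (their Lemma 3.2), and applies the map through a notion of robust instances.

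Our Lemma 1 is an inequality of the same kind for matroids, and our contribution is its proof. That proof examines only the first pick and builds no map. It also treats the items lost before the block's first turn exactly like those lost later.

We borrow three further ideas. Induction on the first greedy choice, passing to the marginal function, is how Lehmann et al. [8] analyze greedy for submodular welfare. Setting aside one item from each other block so that some optimal block stays intact is the standard argument for a $\frac1m$ bound; see Feige & Fine [4, Proposition 1.7]. Viewing the minimum block as a greedy solution on a smaller ground set comes from [11], as do the algorithms. None of these works is used as a black box.

## 3 Preliminaries and Formulation

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. We identify $v$ with $\{v\}$, write $S+v$ and $S-v$ for adding and removing an element, and put $f(T|S)=f(S\cup T)-f(S)$. We use two immediate consequences of the definition. First, $f$ is subadditive: $f(S\cup T)\le f(S)+f(T)$. Second, $f(\cdot|a)$ is again normalized, monotone and submodular.

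A matroid $\mathcal M$ is a nonempty down-closed family of *independent* sets with the augmentation property: if $S,T\in\mathcal M$ and $|S|<|T|$, then $S+v\in\mathcal M$ for some $v\in T\setminus S$. For $\{a\}\in\mathcal M$, the contraction $\mathcal M/a=\{S\subseteq V-a: S+a\in\mathcal M\}$ is again a matroid.

Given a down-closed constraint $\mathcal C$, the optimal value is

$$\mu=\max\Big\{\min_{j\in[m]}f(O_j)\;:\;O_1,\dots,O_m\in\mathcal C\text{ pairwise disjoint}\Big\}.\tag{1}$$

We fix a maximizer and call its sets the *optimal blocks*. We assume $m\le n$, since otherwise $\mu=0$. Elements that are infeasible on their own are discarded beforehand, which does not change $\mu$. Ties are broken arbitrarily. Running time counts oracle calls, and logarithms in running times are read as at least $1$.

## 4 Min-Block Greedy Based Algorithms

A *greedy step* adds to a block $A$ an available feasible element of largest score, where the score depends only on the element and on $A$. For matroids the score is $f(v|A)$, and for a knapsack it is gain per unit weight. The single-block algorithm *Greedy* (Alg. 4 of [11]) takes greedy steps on a ground set $U$ for as long as it can. It returns the better of the resulting set and the best singleton in $U$.

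We say that Greedy *has bound* $\alpha$ if, on every $U\subseteq V$, its output has value at least $\alpha\max\{f(S):S\subseteq U,\ S\in\mathcal C\}$. This is the sense in which [11] uses the hypothesis; see its Eq. (14).

> **Algorithm 1: Constrained Min-Block Greedy** (Alg. 3 of [11])
>
> Start with $m$ empty open blocks and the pool $R=V$. While $R\neq\emptyset$ and some block is open, select an open block $A_j$ of least value and do one of the following.
>
> 1. If $A_j+v\in\mathcal C$ for some $v\in R$, move an element from $R$ to $A_j$ by a greedy step.
> 2. Otherwise take $a^*\in\arg\max_{a\in A_j\cup R}f(a)$. If $f(a^*)\ge f(A_j)$, set $A_j:=\{a^*\}$ and $R:=R-a^*$. In either case, close the block.

**Theorem 1 (Constrained Min-Block Greedy).** *If Greedy has bound $\alpha$ under $\mathcal C$, then Algorithm 1 runs in time $\mathcal O(n^2)$ and its output satisfies*

$$\min_{j\in[m]} f(A_j)\ \ge\ \frac{\mu}{m-1+1/\alpha}\ \ge\ \frac{\alpha}{\alpha m+1}\,\mu .$$

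The proof (Appendix A) picks an optimal block that avoids the last element taken by each block other than the minimum one. This optimal block splits into $m-1$ pieces worth at most the minimum value, and one piece controlled by $\alpha$.

Greedy has bound $1-e^{-1}$ for a cardinality constraint [9], $\frac1{p+1}$ for an intersection of $p$ matroids [5], and $\frac{1-e^{-1}}2$ for a knapsack [7]. Substituting these values sharpens Corollaries 2–4 of [11]. The next section does not depend on these cited bounds.

## 5 Round-Robin Greedy Based Algorithms

We state the algorithm with a parameter $c$. For $c=\frac{1-e^{-1}}5$ it is Alg. 7 of [11], with the trivial case $|G|\ge m$ made explicit.

> **Algorithm 2: Matroid Round-Robin Greedy**
>
> 1. Let $\tau$ be the minimum block value returned by Algorithm 1. Put $h=\lceil\log_{1+\delta}(m+2)\rceil$ and $\theta_i=c(1+\delta)^i\tau$ for $0\le i\le h$.
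> 2. Set $low=0$ and $high=h$. While $low\le high$, let $i=\lfloor(low+high)/2\rfloor$ and run Trial$(\theta_i)$. On success, store its blocks and set $low=i+1$. On failure, set $high=i-1$.
> 3. Return the best stored solution.
>
> **Trial$(\theta)$**
>
> 1. Let $G=\{v:f(v)>\theta\}$. Give each element of $G$ a block of its own, using only $m$ of them if $|G|\ge m$.
> 2. The remaining blocks start empty and take turns in a fixed cyclic order, drawing from the pool $V\setminus G$. On its turn, a block takes a greedy step, or stops permanently if it cannot.
> 3. The trial succeeds if every block ends with value at least $\theta$.

**Theorem 2 (Matroid Constrained Round-Robin).** *Let $\mathcal C$ be any matroid, $\delta>0$ and $0<c\le\frac14$. Algorithm 2 runs in time $\mathcal O(n^2(\log\log m+\log\frac1\delta))$ and returns disjoint independent blocks with*

$$\min_{j\in[m]}f(A_j)\ \ge\ \min\Big\{c,\ \frac1{4(1+\delta)}\Big\}\,\mu.\tag{2}$$

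*In particular, for $c=\frac{1-e^{-1}}5$ the bound is $\frac{1-e^{-1}}{5}$ whenever $\delta\le0.97$, and it is at least $\frac{1-e^{-1}}{5(1+\delta)}$ for every $\delta$.*

The statement in [11] suppresses the factor $1+\delta$ that its proof loses. Theorem 2 thus contains the guarantee of [11] for every $\delta$, and gives the stated constant with no loss for $\delta\le 0.97$. Choosing $c=\frac14$ instead gives $\frac1{4(1+\delta)}$.

The proof (Appendix B) follows one round-robin block $A$ and treats the other blocks as an adversary who deletes elements between its turns. An induction gives $\mu\le3f(A)+\theta$, so every trial with $\theta\le\mu/4$ succeeds. Theorem 1 ensures that the thresholds extend high enough.

## 6 Conclusions

The matroid guarantee for robust submodular partitioning follows from subadditivity and the augmentation property, applied one greedy pick at a time. The factor $1-e^{-1}$ in the original bound comes from the comparison with continuous greedy, and it disappears when blocks are compared with the optimum directly. We do not know whether $\frac14$ is the best constant for this round-robin scheme.

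## A Proofs for Min-Block Greedy Based Algorithms

**Theorem 1 (restated).** *If Greedy has bound $\alpha$, then Algorithm 1 runs in time $\mathcal O(n^2)$ and its minimum block value $\tau$ satisfies $\mu\le(m-1+1/\alpha)\tau$.*

*Proof.* Say block 1 ends with value $\tau$. Freeze the run just before block 1 executes step 2. If it never does, freeze at the end, when $R=\emptyset$. Let $T_j$ be the set of elements that block $j$ has taken from the pool so far, and put $U=T_1\cup R$. The sets $U,T_2,\dots,T_m$ partition $V$.

Block values never decrease, so until now block 1 has been open with value at most $\tau$. Hence every block had value at most $\tau$ whenever it was selected. Mark the last element taken in each nonempty $T_j$ with $j\ge2$. The unmarked part of $T_j$ was the content of block $j$ when it took the marked element, so its value is at most $\tau$. There are at most $m-1$ marks, so some optimal block $O$ contains none. Thus $f(O\cap T_j)\le\tau$ for all $j\ge2$.

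Each pick of block 1 remains a valid greedy step when the candidates are restricted to $U$, and no element of $R$ can extend $T_1$. So Greedy, run on $U$, can build $T_1$. Its output then has value $\tau$, because its singleton comparison is the one in step 2, and that comparison gains nothing if $R=\emptyset$. Since $O\cap U\in\mathcal C$, we get $f(O\cap U)\le\tau/\alpha$. By subadditivity,

$$\mu\le f(O)\le f(O\cap U)+\sum_{j=2}^m f(O\cap T_j)\le\Big(\frac1\alpha+m-1\Big)\tau .$$

Every iteration takes an element or closes a block. So there are at most $n+m\le2n$ iterations, each with $\mathcal O(n)$ oracle calls. $\square$

## B Proofs for Round-Robin Greedy Based Algorithms

A *$d$-interrupted greedy run* for $(f,\mathcal M)$ starts with $A=\emptyset$ and a pool of elements, and repeats two steps.

1. At most $d$ arbitrary elements are deleted from the pool.
2. Among the pool elements $v$ with $A+v\in\mathcal M$, one maximizing $f(v|A)$ is moved to $A$. If there is none, the run stops and outputs $A$.

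**Lemma 1 (Interrupted Greedy).** *Let $\mathcal M$ be any matroid, and let $A$ be the output of a $d$-interrupted greedy run for $(f,\mathcal M)$. Let $O_1,\dots,O_k$ be disjoint independent subsets of the initial pool, all of whose elements satisfy $f(v)\le\theta$, where $\theta\ge0$. Then*

$$\sum_{j=1}^k f(O_j)\ \le\ (2k+d)\,f(A)+d\,\theta.\tag{3}$$

*Proof.* We use induction on $|A|$. Let $P_j$ be what remains of $O_j$ after the first deletion step. By disjointness and subadditivity,

$$\sum_j f(O_j)\le d\,\theta+\sum_j f(P_j).\tag{4}$$

Every element of $P_j$ is a candidate for the first pick. If $A=\emptyset$, all $P_j$ are therefore empty and we are done. Otherwise the first pick $a$ satisfies $f(v)\le f(a)$ for every $v\in P_j$. Put $g=f(\cdot|a)$.

Augmenting $\{a\}$ from $P_j$ gives a set $Q_j\subseteq P_j-a$ with $Q_j+a\in\mathcal M$ and $|P_j\setminus Q_j|\le1$. Hence

$$f(P_j)\le f(Q_j)+f(a)\le g(Q_j)+2f(a).\tag{5}$$

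The rest of the run is a $d$-interrupted greedy run for $(g,\mathcal M/a)$ with output $A-a$. The sets $Q_j$ lie in its pool, are disjoint, and are independent in $\mathcal M/a$. Their elements satisfy $g(v)\le f(v)\le f(a)$. The induction hypothesis, with $f(a)$ in the role of $\theta$, gives

$$\sum_j g(Q_j)\le(2k+d)\big(f(A)-f(a)\big)+d\,f(a).\tag{6}$$

Substituting (5) and (6) into (4), the terms in $f(a)$ cancel and (3) remains. $\square$

**Lemma 2 (Small Thresholds Succeed).** *Trial$(\theta)$ succeeds whenever $0\le\theta\le\mu/4$.*

*Proof.* The blocks formed from $G$ have value above $\theta$. Let $A$ be any other block, so that $k=m-|G|\ge1$. At most $|G|$ optimal blocks meet $G$, so $k$ of them lie in $V\setminus G$, where all singleton values are at most $\theta$. The other blocks take fewer than $k$ elements before the first turn of $A$, and fewer than $k$ between consecutive turns. So $A$ is the output of a $k$-interrupted greedy run on $V\setminus G$. Lemma 1 gives $k\mu\le3kf(A)+k\theta$, and therefore $f(A)\ge(\mu-\theta)/3\ge\theta$. $\square$

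**Theorem 2 (restated).** *For any matroid, $\delta>0$ and $0<c\le\frac14$, Algorithm 2 returns a feasible solution of value at least $\min\{c,\frac1{4(1+\delta)}\}\mu$ in time $\mathcal O(n^2(\log\log m+\log\frac1\delta))$.*

*Proof.* The blocks are disjoint and independent by construction. Lemma 1 with $k=1$, $d=0$ and $\theta=f(V)$ shows that Greedy has bound $\frac12$. By Theorem 1, $\tau\le\mu\le(m+1)\tau$. Hence $\theta_0\le\mu/4$ and $\theta_h\ge c\mu$.

The binary search ends with $high=i$ and $low=i+1$ for some $i$. By Lemma 2, Trial$(\theta_0)$ cannot fail, so $i\ge0$. Thus $low$ received its final value from a successful Trial$(\theta_i)$, and the output has value at least $\theta_i$. If $i=h$, then $\theta_i\ge c\mu$. Otherwise $high$ received its final value from a failed Trial$(\theta_{i+1})$, and Lemma 2 gives

$$\theta_i=\frac{\theta_{i+1}}{1+\delta}>\frac{\mu}{4(1+\delta)} .$$

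This proves (2). For $c=\frac{1-e^{-1}}5<0.1265$ and $\delta\le0.97$, we have $4c(1+\delta)<1$, so the minimum in (2) equals $c$.

Algorithm 1 takes $\mathcal O(n^2)$ oracle calls. So does each trial, since it has at most $n+m$ turns. The search runs $\mathcal O(\log(h+1))=\mathcal O(\log\log m+\log\frac1\delta)$ trials, which gives the stated running time. $\square$
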